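\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{defi}[teo]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\hc}{\mathrm{h.c.}}

\title{\LARGE\bf Adiabatic control of weakly interacting spins by one real field:
validity and breakdown of the rotating wave approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inversion of $N$ weakly interacting spins by one real chirped pulse of amplitude $\eps_1$ and duration $1/(\eps_1\eps_2)$, designed by using the \emph{rotating wave} and the \emph{adiabatic} approximations in cascade. The error per spin tends to zero with $(\eps_1,\eps_2)$, uniformly in $N$, provided that $N\le c/\eps_1$ or $\log(1/\eps_2)\le c/\eps_1$. For finite-range chains the second bound gains a factor $\log(1/\eps_1)$, and both bounds are then optimal up to constants. Indeed, for a class of profiles that includes a linear chirp, and along a sequence of amplitudes, slower pulses invert every spin of an Ising ring of length $N-1$ and no spin of the ring of length $N\asymp1/\eps_1$. We also compute the limit $\eps_2\to0$ at fixed amplitude, for any controllable finite-dimensional single-input system, nonresonant end frequencies, and a generic periodic carrier. It is an explicit permutation of the energy levels. For a long Ising ring with random fields and a random initial frequency, it sends the ground state, with high probability, to a configuration typical of infinite temperature.
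\end{abstract}

\section{INTRODUCTION}

Robust control laws for the equation
\begin{equation}\label{single}
i\frac{d\psi}{dt}=(H_0+uH_1)\psi,\qquad u(t)\in\R,
\end{equation}
are usually designed in two steps. The rotating wave approximation (RWA) replaces a nearly resonant real input of small amplitude $\eps_1$ by a complex one. The adiabatic approximation, with a second small parameter $\eps_2$, is then applied to the new system. Augier, Boscain, and Sigalotti \cite{ABS19} asked in which regime this cascade is legitimate. They justified it for two-level systems when $\eps_1=\eps_2^{\alpha}$ with $\alpha>1$, and later for $n$-level systems \cite{ABS22}. Wide chirps, which are also robust with respect to the resonance frequencies, are treated in \cite{RABS,LBS}.

In these works the system is fixed, and the constants depend on its dimension and on the norms of $H_0$ and $H_1$. In magnetic resonance and in atom arrays, however, one field drives a large number $N$ of interacting spins. The term discarded by the RWA then has a norm proportional to $N$, and it is resonant with collective transitions. Fast periodic forcing is known to heat such systems only after exponentially or almost exponentially long times \cite{ADHH,MKS}, and there is an adiabatic theorem for gapped spin systems without fast forcing \cite{BDF}. The work closest to this paper is that of Ho and Abanin \cite{HA}. They derive a slowly varying effective Hamiltonian for ramps shorter than the heating time, and they argue, without proof, that it ceases to be valid for longer ones. The absence of a useful adiabatic limit for large driven systems is also discussed in \cite{HKK,Wein}.

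This paper locates the boundary of the region where the cascade is valid uniformly in $N$, and describes what happens beyond it.

First, for few-body interactions that conserve the magnetization and are weak compared with the Rabi frequency, the cascade is valid if $N\le c/\eps_1$ or if $\log(1/\eps_2)\le cL$. Here $L=\eps_1^{-1}$ in general and $L=\eps_1^{-1}\log(1/\eps_1)$ for finite-range chains (Theorem~\ref{valid}). The error is measured per spin, and each spin may see a different amplitude.

Second, for chains both bounds are optimal up to constants (Theorem~\ref{break}). The example is the nearest-neighbour Ising ring with any fixed small nonzero coupling, driven by a chirped cosine such as a linear chirp. Along a sequence of amplitudes, the pulse inverts all the spins of a ring of length $N-1$ and none of those of a ring of length $N$. The proof rests on a closed formula for the leading amplitude of the process that flips all the spins at once.

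Third, we compute the limit $\eps_2\to0$ at fixed amplitude, without any RWA. For a controllable system \eqref{single}, nonresonant end frequencies, and a generic carrier, it is a permutation of the eigenstates determined by the spectrum of $H_0$ and the two end frequencies (Theorem~\ref{rule}). For a long disordered Ising ring and a random initial frequency, this permutation inverts about half of the spins, whereas the cascade predicts that it inverts all of them (Theorem~\ref{hot}).

The two negative results concern finite systems. In Theorem~\ref{break} the length of the ring is tied to $\eps_1$. In Theorem~\ref{hot} the limit $\eps_2\to0$ is taken before $N\to\infty$, and the carrier is generic rather than a pure cosine. We do not prove a breakdown for the infinite chain.

Several tools come from earlier work. The averaging iteration is that of \cite{ADHH}, and the logarithmic gain in one dimension has the same origin as in \cite{Araki,AD}. The construction of ground states by successive local conjugations follows \cite{DRS,FP}. For adiabatic Floquet theory we refer to \cite{GJ,Wein}.

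\section{NOTATIONS}

Let $\Lambda$ be a set of $N$ sites. On $(\C^2)^{\otimes\Lambda}$, denote by $X_x,Y_x,Z_x$ the Pauli matrices at $x$, and set $\sigma_x^\pm=(X_x\pm iY_x)/2$, $n_x=(1+Z_x)/2$, and $\cN=\sum_xn_x$. For $S\subset\Lambda$, $\ket S$ is the basis vector whose up spins are those of $S$. If $\Lambda=\Z/N\Z$, an \emph{arc} is a nonempty set of consecutive sites, possibly $\Lambda$ itself.

We write $\T=\R/2\pi\Z$ (with the normalized measure), $\langle A\rangle_\psi=\langle\psi,A\psi\rangle$, and $\dist(\psi,\tilde\psi)=\min_{|z|=1}\|\psi-z\tilde\psi\|$. The abbreviation $\hc$ stands for the adjoint of the preceding term. Positive constants $c,C$ may change from line to line. In Sections~\ref{approx} and~\ref{ising} they do not depend on $N,\eps_1,\eps_2$.

\section{GENERAL FRAMEWORK AND MAIN RESULTS}

\subsection{Problem formulation}

\subsubsection{The system and the pulse}

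\begin{defi}
Denote by $\mathcal I(r,J_0)$ the set of operators $\Phi=\sum_{1\le|S|\le r}\Phi_S$ such that $\Phi_S$ is Hermitian and acts only on the spins of $S$, $[\Phi,\cN]=0$, and $\max_x\sum_{S\ni x}\|\Phi_S\|\le J_0$. We say that $\Phi$ is a \emph{chain interaction} if $\Lambda=\Z/N\Z$ and only arcs $S$ occur.
\end{defi}

\begin{defi}
A \emph{carrier} is a function $f\in C^0(\T,\R)$ whose first harmonic is $\cos\theta$, that is, $\int_0^{2\pi}f(\theta)e^{i\theta}d\theta=\pi$. The set of carriers is endowed with the uniform topology.
\end{defi}

Fix $E>0$ and $v,\phi\in C^\infty([0,1],\R)$ such that
\begin{equation}\label{P}\tag{P}
\phi(0)=v(0)=v(1)=0,\qquad v>0\ \text{on }(0,1),\qquad \phi'(0)<0<\phi'(1).
\end{equation}
Given amplitude inhomogeneities $\delta_x\in[\delta_-,\delta_+]\subset(0,\infty)$, consider
\begin{equation}\label{lab}
i\frac{d\psi}{dt}=\Big(E\sum_xZ_x+\eps_1\Phi+u(t)\sum_x\delta_xX_x\Big)\psi,\qquad\psi(0)=\ket\emptyset,
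\end{equation}
for $0\le t\le T=1/(\eps_1\eps_2)$, with the control
\begin{equation}\label{pulse}
u(t)=2\eps_1v(\tau)f(\theta),\qquad\tau=\eps_1\eps_2t,\qquad\theta=2Et+\phi(\tau)/\eps_2.
\end{equation}
For $N=1$, $\Phi=0$, and $f=\cos$, this is the problem studied in \cite{ABS19}.

\subsubsection{Rotating frame and cascade of the approximations}

As a function of $\tau\in[0,1]$, the vector $\Psi=\exp(\frac{i\theta}2\sum_xZ_x)\psi$ satisfies
\begin{equation}\label{rot}
i\eps_2\Psi'=\big(h(\tau)+b(\tau,\theta)\big)\Psi,\qquad\eps_2\theta'=\nu(\tau):=2E/\eps_1+\phi'(\tau),
\end{equation}
where
\[
h=\sum_x\Big(-\frac{\phi'}2Z_x+\delta_xvX_x\Big)+\Phi,\qquad
b=v\sum_x\delta_x\big((2f(\theta)e^{i\theta}-1)\sigma_x^++\hc\big).
\]
The term $b$ has zero mean in $\theta$, and the RWA drops it. The remaining Hamiltonian $h$ does not depend on the carrier. For small $J_0$, its ground state goes from $\ket\emptyset$ to $\ket\Lambda$, and the adiabatic approximation predicts that $\Psi$ follows it.

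Already for independent spins the fidelity is a product of $N$ factors, so errors have to be measured per spin. We use the excess energy density and the fraction of spins that are not inverted,
\[
\mathcal E=\max_{\tau\in[0,1]}\frac{\langle h(\tau)\rangle_{\Psi(\tau)}-\min\operatorname{spec}h(\tau)}N,
\qquad\mathcal P=1-\frac{\langle\cN\rangle_{\psi(T)}}N.
\]

\subsection{Main results}

\subsubsection{Compatibility, uniformly in the number of spins}

\begin{teo}\label{valid}
Assume \eqref{P}. There exist $J_0,c,C>0$, depending only on $E,v,\phi,r,\delta_\pm$ and on a bound for $|f|$, such that for every $N$, every $\Phi\in\mathcal I(r,J_0)$, and all $\eps_1,\eps_2\in(0,c)$,
\begin{equation}\label{mainest}
\mathcal E+\mathcal P\le C\Big(\eps_1+\eps_2+\frac{e^{-cL}}{\eps_2}\Big)^2.
\end{equation}
Here $L=\eps_1^{-1}$ in general, and $L=\eps_1^{-1}\log(1/\eps_1)$ if $\Phi$ is a chain interaction. If moreover $N\le c/\eps_1$, then $\mathcal P\le C(\eps_1+\eps_2)^2$.
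\end{teo}

Thus, for energy and populations, $\eps_1=\eps_2^\alpha$ is admissible for every $\alpha>0$. Unlike the estimate of \cite{ABS19}, \eqref{mainest} does not control phases.

\subsubsection{Breakdown for the Ising ring}

We use the following additional assumption:
\begin{equation}\label{Q}\tag{P$'$}
\begin{gathered}
v,\phi\ \text{are real-analytic near }\tau=1,\qquad v'(1)\ne0,\qquad\phi''(1)>0,\\
\phi'(\tau)^2+4v(\tau)^2<\phi'(1)^2\quad\text{for }\tau\in[0,1).
\end{gathered}
\end{equation}
The linear chirp $v=\tau(1-\tau)$, $\phi'=3\tau-1$ satisfies \eqref{P} and \eqref{Q}.

\begin{teo}\label{break}
Assume \eqref{P} and \eqref{Q}. Take $f=\cos$, $\delta_x=1$, and $\Phi=J\sum_xZ_xZ_{x+1}$ on a ring, with $J\ne0$ fixed and small enough. There exists $C>0$ such that, for every large $N$, one can choose $\eps_1$ with $|4E/\eps_1-N\phi'(1)|\le C$ so that, for every $\eps_2\le N^{-CN}$,
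\begin{align*}
\dist(\psi(T),\ket\Lambda)&\le\sqrt{\eps_2}\quad\text{for the ring of $N-1$ spins},\\
\dist(\psi(T),\ket\emptyset)&\le\sqrt{\eps_2}\quad\text{for the ring of $N$ spins}.
\end{align*}
\end{teo}

In this example $N\asymp1/\eps_1$ and $N\log N\asymp L$. For the ring of $N$ spins, $\mathcal P\to0$ at $\eps_2=N^{-cN}$ if $c$ is small, by Theorem~\ref{valid}, while $\mathcal P\to1$ for $\eps_2\le N^{-CN}$. Hence neither the size $c/\eps_1$ nor the exponent $L$ for chains can be improved, except by a constant factor.

\subsubsection{The adiabatic limit at fixed amplitude}

Let $H_0,H_1$ be traceless Hermitian $n\times n$ matrices, $n\ge2$, and let $e_1,\dots,e_n$ be an orthonormal basis with $H_0e_j=E_je_j$. Say that $\omega>0$ is \emph{nonresonant} if $E_j-E_k\notin\omega\Z$ for $j\ne k$, and set
\[
\varrho_j(\omega)=\sum_{k=1}^n\Big\lfloor\frac{E_j-E_k}\omega\Big\rfloor.
\]
Let $a,\omega\in C^\infty([0,1],\R)$ satisfy $\omega>0$, $a(0)=a(1)=0$, and $a>0$ on $(0,1)$. Consider
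\begin{equation}\label{gen}
i\frac{d\psi}{dt}=\Big(H_0+\delta\,a(\eps t)f\Big(\int_0^t\omega(\eps s)ds\Big)H_1\Big)\psi,\qquad0\le t\le1/\eps.
\end{equation}
For fixed $\eps_1$, the control \eqref{pulse} has this form, with $\eps=\eps_1\eps_2$, $a=2\eps_1v$, and $\omega=2E+\eps_1\phi'$.

\begin{teo}\label{rule}
Assume that $iH_0$ and $iH_1$ generate $su(n)$ and that $\omega(0),\omega(1)$ are nonresonant. There is a unique permutation $\pi$ such that
\begin{equation}\label{selection}
\varrho_{\pi(j)}(\omega(1))\equiv\varrho_j(\omega(0))\pmod n,\qquad j=1,\dots,n.
\end{equation}
For every $f$ in an open dense set of carriers there exists $C>0$ such that the solution of \eqref{gen} with $\psi(0)=e_j$ satisfies $\dist(\psi(1/\eps),e_{\pi(j)})\le C\eps$, for all $j$, $\eps>0$, and $\delta\in[\delta_-,\delta_+]$.
\end{teo}

The amplitude need not be small, and \eqref{selection} can be used as a design rule. Suppose that $E_1<\dots<E_n$ and that the gaps $E_k-E_1$, $k\ge2$, have pairwise irrational ratios. Then $\varrho_1$ decreases by unit steps as $1/\omega$ grows. By choosing $\omega(0)$, one therefore steers the ground state to any prescribed eigenstate with a single chirp, robustly in $\delta$. For a long ring, the same sensitivity makes the outcome look random.

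\begin{teo}\label{hot}
In \eqref{lab}--\eqref{pulse}, take $\Lambda=\Z/N\Z$ with $N\ge3$, $\delta_x=1$, and
\[
\Phi=\sum_x\zeta_xZ_x+J\sum_xZ_xZ_{x+1},\qquad\phi'(\tau)=2\tau-D_0(1-\tau).
\]
Assume that $J\ne0$, that the $\zeta_x$ are uniform on $[-\bar\zeta,\bar\zeta]$ with $\bar\zeta>0$, that $D_0$ is uniform on $[1,2]$, and that these variables are independent. Fix $\eps_1>0$ with $\eps_1(1+\bar\zeta+2|J|)\le E/2$.

Almost surely there is $S_N\subset\Lambda$ such that, for an open dense set of carriers, $\dist(\psi(T),\ket{S_N})\to0$ as $\eps_2\to0$. If $\eta\in(0,1)$ and $\mathcal B_N$ is a deterministic family of at most $(2-\eta)^N$ subsets of $\Lambda$, then $\mathbb P(S_N\in\mathcal B_N)\to0$ as $N\to\infty$.
\end{teo}

By the exponential law of large numbers for coin tossing, each pattern of $m$ consecutive spins then occurs in $S_N$ with a frequency that tends to $2^{-m}$ in probability. In particular $\lim_{\eps_2\to0}\mathcal P$ tends to $1/2$ in probability, however small the fixed amplitude is.

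\section{APPROXIMATION RESULTS}\label{approx}

\subsection{Local norms}

A \emph{monomial} with support $S$ is a product $M=\prod_{x\in S}m_x$ with $m_x\in\{\sigma_x^+,\sigma_x^-,n_x\}$. Monomials, including the identity, form a basis of the operators. Fix a regularity $\ell\in\{0,1,2\}$. For $A=\sum_Ma_M(\tau,\theta)M$, set
\[
|A|=\sum_M2^{|\operatorname{supp}M|}\sum_{j\le\ell}\frac1{j!}\sup_{\tau,\theta}|\partial_\tau^ja_M|.
\]
This norm dominates the operator norm. It is submultiplicative, because the only one-site product that is neither zero nor a monomial is $\sigma^-\sigma^+=1-n$, whose norm is $3\le4$.

A \emph{potential} is a family $A=(A_S)_{S\ne\emptyset}$, where $A_S$ acts on the spins of $S$. We use the same letter for the operator $\sum_SA_S$. For a \emph{level} $\kappa\ge0$, set
\[
\|A\|_\kappa=\max_x\sum_{S\ni x}e^{\kappa|S|}|A_S|,\qquad
\|A\|_\kappa^+=\max_x\sum_{S\ni x}|S|e^{\kappa|S|}|A_S|.
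\]
Then $\|A\|\le N\|A\|_0$ and $\|A\|^+_{\kappa-s}\le\|A\|_\kappa/(es)$. In a commutator of potentials, the term $[A_S,B_{S'}]$, $S\cap S'\neq\emptyset$, is attached to $S\cup S'$. Conjugations are defined by the exponential series.

A \emph{local unitary of size $a$ at level $\kappa$} is a finite or infinite product $U=\cdots e^{A_1}e^{A_0}$, where the $A_j$ are skew-Hermitian and $\sum_j\|A_j\|_\kappa\le a$.

\begin{lem}\label{comm}
Let $0<s\le\kappa$.
\begin{enumerate}[(i)]
\item $\|[A,B]\|_\kappa\le2\|A\|_\kappa^+\|B\|_\kappa+2\|A\|_\kappa\|B\|_\kappa^+$. Hence $\|[A,B]\|_{\kappa-s}\le\frac4{es}\|A\|_\kappa\|B\|_\kappa$.
\item If $U$ has size $a\le s/8$ at level $\kappa$, then $\|UBU^*-B\|_{\kappa-s}\le\frac{8a}s\|B\|_\kappa$. If $\ell\ge1$, then $\|(\partial_\tau U)U^*\|_{\kappa-s}\le4a$ in regularity $\ell-1$.
\item If $A$ is supported on arcs and $B$ on arcs of at most $r$ sites, then
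\[\|[A,B]\|_\kappa\le2\|B\|_0\big(\|A\|_\kappa^++(r+2)e^{\kappa r}\|A\|_\kappa\big).\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) A site of $S\cup S'$ belongs to $S$ or to $S'$. For fixed $S$, the sum of $e^{\kappa|S'|}|B_{S'}|$ over the sets $S'$ meeting $S$ is at most $|S|\,\|B\|_\kappa$, and symmetrically.

(ii) Expand the exponentials and apply (i) $m$ times with loss $s/m$. The terms with $m$ commutators contribute at most $\frac{a^m}{m!}(\frac{4m}{es})^m\|B\|_\kappa\le(4a/s)^m\|B\|_\kappa$. The second claim follows from $(\partial_\tau U)U^*=\sum_j\int_0^1U_{j,t}(\partial_\tau A_j)U_{j,t}^*dt$, where $U_{j,t}=\cdots e^{A_{j+1}}e^{tA_j}$.

(iii) The pairs with $S'\subset S$ do not enlarge $S$ and give the first term. In any other intersecting pair, $S'$ contains one of the two endpoints of $S$. Counting separately the pairs with $x\in S$ and those with $x\in S'$ gives the factors $2$ and $r$.
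\end{proof}

Call a monomial \emph{neutral} if it contains a factor $n_x$, or both a factor $\sigma_x^+$ and a factor $\sigma_y^-$. A potential is neutral if all its monomials are. For a unit vector $\psi$, set $d(\psi)=(\langle\cN\rangle_\psi/N)^{1/2}$.

\begin{lem}\label{density}
\begin{enumerate}[(i)]
\item If $W$ is neutral, then $W\ket\emptyset=0$ and $|\langle W\rangle_\psi|\le\|W\|_0\langle\cN\rangle_\psi$.
\item If $\langle\emptyset|B\ket\emptyset=0$, then $|\langle B\rangle_\psi|\le N\|B\|_0\,d(\psi)$.
\item If $U$ has size $a$ at level $1$, then $|d(U\psi)-d(\psi)|\le a$.
\end{enumerate}
\end{lem}

\begin{proof}
A neutral monomial satisfies $M=n_xMn_y$ for some $x,y$ in its support. Hence $2|\langle M\rangle|\le\langle n_x\rangle+\langle n_y\rangle$, which gives (i). Any monomial other than the identity satisfies $M=n_xM$ or $M=Mn_x$ for some $x$ in its support. In (ii) we therefore have $|\langle B\rangle|\le\|B\|_0\sum_x\langle n_x\rangle^{1/2}$, and we conclude by Cauchy--Schwarz. Finally, $\|[\cN,A]\|_0\le\|A\|_1$. By (ii), $|\frac d{dt}d(e^{tA}\psi)^2|\le\|A\|_1d(e^{tA}\psi)$, which gives (iii).
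\end{proof}

\subsection{Averaging}

Set $\Omega_x=(\phi'^2+4\delta_x^2v^2)^{1/2}$. By \eqref{P}, $\Omega_x\ge\gamma$ for some $\gamma>0$ independent of $x$ and $\tau$. Let $O(\tau)$ be a product of smooth one-site rotations diagonalizing $h-\Phi$, so that
\[
\tilde h:=OhO^*=H_\Omega+O\Phi O^*-\tfrac12\sum_x\Omega_x,\qquad H_\Omega=\sum_x\Omega_xn_x.
\]
Set $\tilde b=ObO^*$. In regularity $2$ we have $\|O\Phi O^*\|_\kappa\le CJ_0e^{\kappa r}$ and $\|\tilde h\|_\kappa+\|\tilde b\|_\kappa\le Ce^{\kappa r}$.

\begin{prop}\label{avg}
For $\eps_1$ small there are a local unitary $U(\tau,\theta)$ of size $C\eps_1$ at level $10$, and Hermitian potentials $g(\tau)$ and $R(\tau,\theta)$, all in regularity $2$, such that
\[
U(-i\nu\partial_\theta+\tilde h+\tilde b)U^*=-i\nu\partial_\theta+\tilde h+g+R,
\]
with $\|g\|_{10}\le C\eps_1$, $g(0)=g(1)=0$, and $\|R\|_{10}\le e^{-cL}$.
\end{prop}

\begin{proof}
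Start from $g_0=0$ and $V_0=\tilde b$. Given $-i\nu\partial_\theta+\tilde h+g_j+V_j$, with $V_j$ of zero mean in $\theta$, set $A_j=\frac i\nu\int_0^\theta V_j$. Then $[A_j,-i\nu\partial_\theta]=-V_j$, and $\|A_j\|_\kappa\le C\eps_1\|V_j\|_\kappa$ at every level. Conjugation by $e^{A_j}$ replaces $V_j$ by
\[
F_j=\int_0^1e^{tA_j}[A_j,\tilde h+g_j+tV_j]e^{-tA_j}dt.
\]
Let $\bar F_j$ be the mean of $F_j$, and set $g_{j+1}=g_j+\bar F_j$, $V_{j+1}=F_j-\bar F_j$. Since $v(0)=v(1)=0$, all the $A_j,F_j,g_j,V_j$ vanish at $\tau=0,1$.

Take $\kappa_0=14$ in general, and $\kappa_0=\frac1{4r}\log(1/\eps_1)$ for a chain interaction. In the second case all potentials are supported on arcs. In both cases $\|\tilde h\|_{\kappa_0}+\|\tilde b\|_{\kappa_0}\le C\eps_1^{-1/4}$. Lemma~\ref{comm} with $s=1$ gives $\|F_0\|_{\kappa_1}\le C\eps_1^{1/2}$, where $\kappa_1=\kappa_0-2$.

For $j\ge1$, set $\kappa_{j+1}=\kappa_j-2s$, where $s=C_1\eps_1$ and $C_1$ is a large constant. Suppose that $\|g_j\|_{\kappa_j}+\|V_j\|_{\kappa_j}\le1$, as is the case for $j=1$. Then
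\[
\|[A_j,\tilde h+g_j+tV_j]\|_{\kappa_j-s}\le\frac Cs\|A_j\|_{\kappa_j},
\]
with $C$ independent of $C_1$. In general this is Lemma~\ref{comm}(i). For a chain we use Lemma~\ref{comm}(iii) for the commutator with $\tilde h$, and the inequality $e^{\kappa_0r}=\eps_1^{-1/4}\le1/s$. By Lemma~\ref{comm}(ii), $\|F_j\|_{\kappa_{j+1}}\le\frac14\|V_j\|_{\kappa_j}$ if $C_1$ is large. Thus the norm of $V_j$ is at least halved, and the hypothesis is preserved.

Stop at the last index $m$ such that $\kappa_m\ge11$. Then $m\ge cL$, and we take $g=g_m$, $R=V_m$, $U=e^{A_{m-1}}\cdots e^{A_0}$. We have $\sum_{j<m}\|A_j\|_{11}\le C\eps_1$. Moreover $\|F_j\|_{10}\le C\|A_j\|_{11}$ by Lemma~\ref{comm} with $s=1/2$, which gives the bound on $g$.
\end{proof}

\subsection{Ground states of weakly interacting spins}

\begin{prop}\label{dress}
There exist $\eta_0,C>0$ with the following property, in any regularity $\ell\le2$. Let $\kappa\ge2$, and let $W(\tau),V(\tau)$ be Hermitian potentials, with $W$ neutral and $\|W\|_\kappa^++\|V\|_\kappa\le\eta_0$. Then there are a local unitary $U(\tau)$ of size $C\|V\|_\kappa$ at level $\kappa-2$, a scalar $e(\tau)$, and a neutral $\hat W$ such that
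\[
U(H_\Omega+W+V)U^*=H_\Omega+\hat W+e,\qquad\|\hat W-W\|_{\kappa-2}^+\le C\|V\|_\kappa.
\]
Moreover $\frac\gamma2\cN\le H_\Omega+\hat W\le C\cN$. In particular, $e$ is the lowest eigenvalue of $H_\Omega+W+V$, it is simple, and the gap above it is at least $\gamma/2$.
\end{prop}

\begin{proof}
Set $s_j=2^{-j-1}$, $\kappa_0=\kappa$, $\kappa_{j+1}=\kappa_j-2s_j$, $W_0=W$, and $V_0=V$. Suppose that, up to a scalar, we have reached $H_\Omega+W_j+V_j$, with $\|V_j\|_{\kappa_j}\le4^{-j}\|V\|_\kappa$.

Expand $V_j$ in monomials, set the scalar term aside, and attach each other monomial to its own support. This does not increase the norm. We obtain a neutral part $V_j^0$ and a part $V_j^1=\sum_S(c_S\sigma_S^++\hc)$, where $\sigma_S^+=\prod_{x\in S}\sigma_x^+$. Both have norm $\|\cdot\|^+_{\kappa_j-s_j}$ at most $2^{-j}\|V\|_\kappa$. Hence $W_{j+1}=W_j+V_j^0$ satisfies $\|W_{j+1}\|^+_{\kappa_j-s_j}\le2\eta_0$. Set
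\[
A_j=\sum_S\frac{c_S\sigma_S^+-\hc}{\sum_{x\in S}\Omega_x}.
\]
Then $[A_j,H_\Omega]=-V_j^1$. The $C^2$ norm of $1/\sum_{x\in S}\Omega_x$ is at most $C/|S|$, so $\|A_j\|_{\kappa_j}^+\le C\|V_j\|_{\kappa_j}\le s_j/8$. Conjugation by $e^{A_j}$ gives $H_\Omega+W_{j+1}+V_{j+1}$, where
\[
V_{j+1}=\int_0^1e^{tA_j}[A_j,W_{j+1}+tV_j^1]e^{-tA_j}dt.
\]
The first inequality of Lemma~\ref{comm}(i), at level $\kappa_j-s_j$, and Lemma~\ref{comm}(ii) yield $\|V_{j+1}\|_{\kappa_{j+1}}\le C\eta_0\|V_j\|_{\kappa_j}$. For $\eta_0$ small the induction goes on, and all series converge at level $\kappa-2$. The last assertions follow from Lemma~\ref{density}(i).
\end{proof}

\subsection{Perturbation of the adiabatic trajectory}

We now prove \eqref{mainest}. The argument controls only an energy density, so it does not require any bound on the propagation of perturbations.

\begin{proof}[Proof of \eqref{mainest}]
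At $\tau=0$ and $\tau=1$, the vector $O^*\ket\emptyset$ is, up to a phase, $\ket\emptyset$ and $\ket\Lambda$ respectively. Both are eigenvectors of $\Phi$, so at these two times $O\Phi O^*$ is neutral up to a scalar. By Lemma~\ref{density}(i), if $J_0$ is small, $\ket\emptyset$ is the ground state of $h(0)$, $\ket\Lambda$ is that of $h(1)$, and $\mathcal P\le2\mathcal E/\gamma$. It remains to bound $\mathcal E$. Set $\eta=\eps_1+\eps_2+e^{-cL}/\eps_2$. We omit scalar terms in the Hamiltonians.

Let $U$ be given by Proposition~\ref{avg} and evaluated at $(\tau,\theta(\tau))$. Set $G=iO'O^*$, which is a sum of bounded one-site terms. Then $UO\Psi$ solves an equation of the form \eqref{rot} with Hamiltonian $\tilde h+g+\eps_2G+R_1$, where
\[
R_1=R+\eps_2(UGU^*-G)+i\eps_2(\partial_\tau U)U^*,\qquad\|R_1\|_9\le C\eps_2\eta
\]
in regularity $1$.

Apply Proposition~\ref{dress} to $H_\Omega+O\Phi O^*$, with $\kappa=12$ and $\ell=2$. It gives $U_1$ and $W_1$ such that $U_1\tilde hU_1^*=H_\Omega+W_1$. The Hamiltonian for $U_1UO\Psi$ is $H_\Omega+W_1+V+U_1R_1U_1^*$, where
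\[
V=U_1(g+\eps_2G)U_1^*+i\eps_2U_1'U_1^*,\qquad\|V\|_9\le C(\eps_1+\eps_2)
\]
in regularity $1$. Apply Proposition~\ref{dress} again, to $H_\Omega+W_1+V$, with $\kappa=9$ and $\ell=1$. It gives $U_2$, of size $C(\eps_1+\eps_2)$ at level $7$, and $W_2$. The vector $\chi=U_2U_1UO\Psi$ satisfies
\[
i\eps_2\chi'=(\mathcal L+R_2)\chi,\qquad\mathcal L=H_\Omega+W_2,\qquad R_2=U_2U_1R_1U_1^*U_2^*+i\eps_2U_2'U_2^*,
\]
and $\|R_2\|_6\le C\eps_2\eta$ in regularity $0$.

Let $y=\langle\mathcal L\rangle_\chi/N$, so that $cy\le d(\chi)^2\le Cy$. The potential $\mathcal L'$ is neutral and bounded. Since $\mathcal L\ket\emptyset=0$, we have $\langle\emptyset|[R_2,\mathcal L]\ket\emptyset=0$. Lemmas~\ref{comm}(i) and~\ref{density} give
\[
y'=\frac1N\langle\mathcal L'\rangle_\chi+\frac i{N\eps_2}\langle[R_2,\mathcal L]\rangle_\chi\le Cy+C\eta\sqrt y.
\]
By Gronwall's lemma, $d(\chi(\tau))\le C(d(\chi(0))+\eta)$ on $[0,1]$.

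Finally set $\chi_0=U_1O\Psi$. Since $\chi=U_2(U_1UU_1^*)\chi_0$, Lemma~\ref{density}(iii) gives $|d(\chi)-d(\chi_0)|\le C(\eps_1+\eps_2)$. The excess energy density at time $\tau$ equals $\langle H_\Omega+W_1\rangle_{\chi_0}/N$. It is comparable to $d(\chi_0)^2$ and vanishes at $\tau=0$. Hence it is at most $C\eta^2$.
\end{proof}

\subsection{Adiabatic following of a Floquet state}

The next lemma is the usual adiabatic argument, with constants that do not depend on the dimension.

\begin{lem}\label{floquet}
Let $Q(\tau,\theta)$ be a Hermitian matrix and $\nu(\tau)>0$. Assume that $\partial_\tau^jQ$, $j\le2$, and $1/\nu$, $(1/\nu)'$ are continuous and bounded by $C_0$. Assume that the operator $-i\partial_\theta+Q(\tau,\cdot)$ on $L^2(\T)$ has a continuous simple eigenvalue $\mu(\tau)\in[-C_0,C_0]$, at distance at least $\Gamma\in(0,1]$ from the rest of the spectrum. Let $\varphi(\tau,\cdot)$ be a normalized eigenfunction. If $\eps\theta'=\nu$, $i\eps\Psi'=\nu Q(\tau,\theta)\Psi$, and $\Psi(0)=\varphi(0,\theta(0))$, then
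\[
\dist\big(\Psi(1),\varphi(1,\theta(1))\big)\le C\eps\Gamma^{-3},
\]
where $C$ depends only on $C_0$.
\end{lem}

\begin{proof}
Let $\Pi$ be the spectral projector and $\mathcal S$ the reduced resolvent. Choose the phase so that $\Pi\varphi'=0$. Then
\[
\varphi'=-\mathcal SQ'\varphi,\qquad\Pi'=-\mathcal SQ'\Pi-\Pi Q'\mathcal S,\qquad\mathcal S'=-\mathcal S(Q'-\mu')\mathcal S-\mathcal S\Pi'-\Pi'\mathcal S.
\]
As operators from $L^2$ to $H^1$, $\Pi$ and $\mathcal S$ have norms at most $C$ and $C/\Gamma$. Hence $\varphi_1=\frac i\nu\mathcal S\varphi'$ and $\varphi_1'$ are bounded by $C\Gamma^{-3}$ in $H^1(\T)$, and so uniformly in $\theta$. The function
\[
\tau\mapsto e^{-\frac i\eps\int_0^\tau\nu\mu}\,(\varphi+\eps\varphi_1)(\tau,\theta(\tau))
\]
solves the equation for $\Psi$ up to a term of norm $\eps^2\|\varphi_1'(\tau,\theta(\tau))\|$. We conclude by Duhamel's formula.
\end{proof}

The Floquet operator of \eqref{rot} is $K(\tau)=-i\nu\partial_\theta+h+b$. Denote by $e_0(\tau)$ and $e_0(\tau)+w(\tau)$ the lowest and the highest eigenvalue of $\tilde h+g$.

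\begin{lem}\label{isolated}
Fix $C_0>0$ and $c_0\in(0,\gamma/2]$. Let $\eps_1$ be small enough and $N\le C_0/\eps_1$. Wherever $\nu(\tau)-w(\tau)\ge c_0$, the operator $K(\tau)$ has exactly one eigenvalue $\lambda(\tau)$ within $c_0/4$ of $e_0(\tau)$. It is simple, continuous, and at distance at least $c_0/2$ from the rest of the spectrum. If $\tau=0$ or $\tau=1$ is such a time, the eigenfunction there is the constant $\ket\emptyset$ or $\ket\Lambda$ respectively.
\end{lem}

\begin{proof}
The spectrum of $-i\nu\partial_\theta+\tilde h+g$ is $\operatorname{spec}(\tilde h+g)+\nu\Z$. By Proposition~\ref{dress} and the hypothesis, $e_0$ is a simple eigenvalue of this operator, isolated by $c_0$. By Proposition~\ref{avg}, $K$ is unitarily equivalent to a perturbation of it of norm at most $Ne^{-cL}<c_0/4$. At $\tau=0,1$ we have $b=g=0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{valid}]
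Let $N\le c/\eps_1$ with $c$ small. Then $w\le CN\le\nu/2$ on $[0,1]$. Lemmas~\ref{isolated} and~\ref{floquet} apply, with $Q=(h+b)/\nu$ and $\Gamma\asymp\eps_1$. They give $\sqrt{\mathcal P}\le\dist(\psi(T),\ket\Lambda)\le C\eps_2\eps_1^{-3}$. This is enough if $\eps_2\le\eps_1^4$. If $\eps_2>\eps_1^4$, the claim follows from \eqref{mainest}.
\end{proof}

\section{Control of Ising rings}\label{ising}

The mechanism behind Theorem~\ref{break} is the following. Near the end of the pulse, the width of the spectrum of $h$ reaches the frequency of the term neglected by the RWA. The ground state of $h$ is then resonant with its highest state. We show that this crossing of Floquet eigenvalues is avoided, with a gap at least $N^{-CN}$.

For $S\subset\Lambda=\Z/N\Z$, let $k(S)$ be the number of maximal arcs of $S$, with the convention $k(\emptyset)=k(\Lambda)=0$. Then
\begin{equation}\label{walls}
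\sum_xZ_xZ_{x+1}\ket S=(N-4k(S))\ket S,\qquad k(S)\le\min(|S|,N-|S|).
\end{equation}

\subsection{The amplitude for flipping all the spins}

As for the instability intervals of Hill's equation \cite{LK}, the gap is governed by a sum over shortest paths. Here the terms have both signs, and they cancel exactly when the spins do not interact.

\begin{lem}\label{exact}
Let $N\ge3$ and $0<|\beta|<1$. Summing over all chains $S_1\subset\dots\subset S_{N-1}\subset\Lambda$ with $|S_j|=j$, we have
\[
G_N:=\sum_{(S_j)}\sum_{l=1}^N\prod_{j=1}^{N-1}\frac1{j-N\mathbf 1_{j\ge l}+\beta k(S_j)}
=N\binom{2N-2}{N-1}\frac{(-\beta)^{N-1}}{\prod_{j=1}^{N-1}(j^2-\beta^2)}.
\]
\end{lem}

\begin{proof}
The denominators are nonzero by \eqref{walls}. For $S\ne\Lambda$, define $a(S)$ and $c(S)$ by $a(\emptyset)=1$, $c(\emptyset)=0$, and
\begin{align*}
(|S|+\beta k(S))\,a(S)&=\sum_{x\in S}a(S\setminus x),\\
(|S|-N+\beta k(S))\,c(S)&=\sum_{x\in S}\big(c(S\setminus x)+a(S\setminus x)\big).
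\end{align*}
These are the sums over the partial chains ending at $S$, before and after step $l$. Thus $G_N=\sum_x(a+c)(\Lambda\setminus x)$.

Set $a_0=1$, $c_0=0$, and
\[
(m+\beta)a_m=\sum_{i+j=m-1}a_ia_j,\qquad(m-N+\beta)c_m=\sum_{i+j=m-1}(2a_ic_j+a_ia_j),\qquad m\ge1.
\]
Removing a site from an arc of length $m<N$ leaves two pieces of lengths $i,j$ with $i+j=m-1$. If the maximal arcs of $S$ have lengths $m_1,\dots,m_k$, it follows by substitution in the recurrences that
\[
a(S)=\prod_ia_{m_i},\qquad c(S)=\sum_ic_{m_i}\prod_{j\ne i}a_{m_j}.
\]
Hence $G_N=N(a_{N-1}+c_{N-1})$. With $\partial=t\frac d{dt}$, the formal series $a=\sum a_mt^m$ and $c=\sum c_mt^m$ satisfy
\begin{equation}\label{riccati}
\partial a+\beta(a-1)=ta^2,\qquad(\partial-N+\beta-2ta)c=ta^2.
\end{equation}

We linearize the Riccati equation. With $(z)_j=z(z+1)\cdots(z+j-1)$, set
\[
p=\sum_{j\ge0}\frac{(-\beta t)^j}{j!\,(1+\beta)_j},\quad
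\tilde p=\sum_{j\ge0}\frac{(-\beta t)^j}{j!\,(1-\beta)_j},\quad
q=p+\frac{\partial p}\beta,\quad\tilde q=\frac{\partial\tilde p}\beta.
\]
Then $\partial q=-tp$ and $(\partial-\beta)\tilde q=-t\tilde p$. Differentiating, we find in turn that
\[
a=p/q,\qquad q\tilde p-p\tilde q=1,\qquad(\partial-\beta+2ta)(q\tilde q)=-t.
\]
Multiply the second equation of \eqref{riccati} by $q\tilde q$ and take the coefficient $[t^N]$. Since $[t^N](\partial-N)(q\tilde qc)=0$, the left-hand side gives $[t^N](tc)=c_{N-1}$. Thus $c_{N-1}=[t^{N-1}](q\tilde qa^2)$, and
\[
\frac{G_N}N=[t^{N-1}]\,\frac pq(1+p\tilde q)=[t^{N-1}]\,p\tilde p.
\]
Finally,
\[
[t^m]\,p\tilde p=\frac{(-\beta)^m}{(1+\beta)_m(1-\beta)_m}\sum_{j=0}^m\binom{m+\beta}{m-j}\binom{m-\beta}j,
\]
and the last sum equals $\binom{2m}m$ by Vandermonde's identity.
\end{proof}

\subsection{Failure of the inversion}

\begin{proof}[Proof of Theorem~\ref{break}]
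For $f=\cos$, the term $b$ depends only on $2\theta$. We take this as the new angle and still call it $\theta$. This doubles $\nu$, and the results of Section~\ref{approx} remain valid. Set $D=\phi'$ and $D_1=D(1)$, and assume $4|J|\le D_1/2$. Then $\nu=4E/\eps_1+2D$ and
\[
K=-i\nu\partial_\theta-\frac D2\sum_xZ_x+J\sum_xZ_xZ_{x+1}+vB,\qquad B=\sum_x\big((1+e^{i\theta})\sigma_x^++\hc\big).
\]
We choose successively small constants $\rho\gg\rho_1\gg\rho_2\gg\rho_3$, independent of $N$. Then we take $N$ large.

\smallskip\noindent\emph{Step 1. Reduction to two levels.}
Write $\tau=1-y/N$ and $\nu=ND+\xi$, and treat $y,\xi$ as independent complex variables. Set $e_*=N(J-D/2)$, so that $K-e_*=K_0+vB$. The operator $K_0$ is diagonal in the basis $\ket{S,m}=e^{im\theta}\ket S$, with eigenvalues
\[
(N-|S|+mN)D-4Jk(S)+m\xi.
\]
The states $\ket1=\ket{\Lambda,0}$ and $\ket2=\ket{\emptyset,-1}$ have eigenvalues $0$ and $-\xi$. Let $P$ be the projector onto their span. For every other basis vector, \eqref{walls} gives $|N-|S|+mN|\ge\max(1,k(S),|m|)$. Hence $\mathcal G=(z-K_0)^{-1}(1-P)$ is holomorphic and bounded by $4/D_1$ for $|y|,|\xi|,|z|\le\rho$.

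Since $\|B\|\le2N$, we have $\|vB\|\le C|y|$. On this polydisc we can thus define the holomorphic $2\times2$ matrices
\[
\Sigma(y,\xi,z)=\sum_{j\ge1}PvB(\mathcal GvB)^jP=O(|y|^2),\qquad F=\operatorname{diag}(-z,-\xi-z)+\Sigma.
\]
They are real for real arguments. By Cauchy's estimates, the first derivatives of $\Sigma$ are $O(|y|)$ on the polydisc of radius $\rho/2$. If $(K-e_*)\varphi=z\varphi$, then, since $PBP=0$,
\begin{equation}\label{fesh}
(1-P)\varphi=\mathcal GvB\varphi,\qquad F(y,\xi,z)P\varphi=0.
\end{equation}

\smallskip\noindent\emph{Step 2. Choice of $\eps_1$.}
For $|y|\le\rho_1$, the map $(\xi,z)\mapsto(\Sigma_{22}-\Sigma_{11},\Sigma_{11})$ is a contraction of the bidisc of radius $\rho/2$. Its fixed point $(\xi_*(y),z_*(y))$ is holomorphic, real for real $y$, and $O(|y|^2)$. At this point $F_{11}=F_{22}=0$. Set
\[
\Theta(y)=\Sigma_{12}(y,\xi_*(y),z_*(y)).
\]
At least $N$ factors $B$ are needed to go from $\ket2$ to $\ket1$. With exactly $N$ factors, each one raises a spin and exactly one carries $e^{i\theta}$. Therefore, with $\beta=4J/D_1$,
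\[
\lim_{y\to0}\frac{\Theta(y)}{y^N}=\Big(\frac{-v'(1)}N\Big)^ND_1^{1-N}G_N.
\]
By Lemma~\ref{exact}, this number has modulus at least $N^{-4N}$.

The holomorphic function $\Theta(y)/y^N$ is bounded by $C\rho_1^{-N}$ for $|y|\le\rho_1$. Let $I=[\rho_3/2,\rho_3]$, and let $\varkappa\in(0,1)$ be the harmonic measure of $I$ at $0$ in this disc slit along $I$. It does not depend on $N$. The two-constants theorem \cite{Ransford} gives
\[
N^{-4N}\le\Big(\max_{y\in I}|\Theta(y)/y^N|\Big)^\varkappa\big(C\rho_1^{-N}\big)^{1-\varkappa}.
\]
Hence there is $y_*\in I$ with $|\Theta(y_*)|\ge N^{-C_2N}$, where $C_2$ does not depend on $N$.

Along the pulse, $\xi$ is the function $\xi(y)=4E/\eps_1-(N-2)D(1-y/N)$. We define $\eps_1$ by $\xi(y_*)=\xi_*(y_*)$. Then $4E/\eps_1=ND_1+O(1)$. On $[0,\rho_2]$ we have $\phi''(1)/2\le\xi'\le2\phi''(1)$. Since $\xi(y_*)=O(\rho_3^2)$, it follows that
\begin{equation}\label{xi}
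-C\rho_3\le\xi(0)<0,\qquad|\xi(y)|\le C\rho_2\quad\text{for }y\in[0,\rho_2].
\end{equation}

\smallskip\noindent\emph{Step 3. The gap for $0\le y\le\rho_2$.}
The self-adjoint operator $K-e_*$ is within $C\rho_2$ of $K_0$. It has therefore exactly two eigenvalues $\lambda_-\le\lambda_+$ in $[-D_1/8,D_1/8]$, counted with multiplicity, and both are $O(\rho_2)$. Let $\Delta=\lambda_+-\lambda_-$, and let $\varphi_\pm$ be orthonormal eigenvectors.

By \eqref{fesh}, the vectors $P\varphi_\pm$ are orthonormal up to $O(\rho_2)$. The matrix $F_+=F(y,\xi(y),\lambda_+)$ annihilates $P\varphi_+$. Since $\|\partial_zF\|\le2$, we also have $\|F_+P\varphi_-\|\le2\Delta$. Thus $\|F_+\|\le4\Delta$.

Compare $F_+$ with $F(y_*,\xi(y_*),z_*(y_*))$, whose diagonal vanishes. Set $\varepsilon=|y-y_*|+|\lambda_+-z_*(y_*)|$. The two values of $\Sigma$ differ by at most $C\rho_2\varepsilon$. The diagonal entries give
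\[
|\lambda_+-z_*(y_*)|+|\xi(y)-\xi(y_*)|\le12\Delta+C\rho_2\varepsilon.
\]
Since $\xi'\ge\phi''(1)/2$ and $\rho_2$ is small, we get $\varepsilon\le C\Delta$. The off-diagonal entry then gives $|\Theta(y_*)|\le C\Delta$. Hence
\begin{equation}\label{gap}
\lambda_+-\lambda_-\ge cN^{-C_2N}\qquad\text{for }y\in[0,\rho_2].
\end{equation}

\smallskip\noindent\emph{Step 4. The gap for $\rho_2\le y\le N$.}
By \eqref{walls}, the operator $h-NJ$ lies between the two operators
\[
\sum_x\Big(-\frac{D-4|J|}2Z_x+vX_x\Big)\pm2|J|N.
\]
The width of its spectrum is thus at most $Nw_J$, where $w_J=\sqrt{(D-4|J|)^2+4v^2}+4|J|$. By \eqref{Q}, $w_0\le D_1-2c_1(1-\tau)$ for some $c_1>0$. Moreover $w_J(1)=D_1$, and $w_J\to w_0$ in $C^1$ as $J\to0$. So $w_J\le D_1-c_1(1-\tau)$ for $J$ small. By Proposition~\ref{avg}, $\|g(\tau)\|\le CN\eps_1(1-\tau)\le C(1-\tau)$. Therefore
\begin{equation}\label{width}
w(\tau)\le N\big(D_1-c_1(1-\tau)\big)+C(1-\tau).
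\end{equation}
Since $\nu(\tau)=ND_1+\xi(0)+O(1-\tau)$, \eqref{xi} gives
\[
\nu-w\ge c_1y/2-C\rho_3\ge c_1\rho_2/4\qquad\text{for }y\ge\rho_2.
\]
On this range, Lemma~\ref{isolated} provides a simple eigenvalue $\lambda$, isolated uniformly in $N$. Its eigenfunction at $\tau=0$ is $\ket\emptyset$.

\smallskip\noindent\emph{Step 5. Conclusion.}
At $y=\rho_2$, the operator $O^*(\tilde h+g)O$ is within $C\rho_2$ of $h-v\sum_xX_x$, whose extreme eigenvalues are $e_*$ and $e_*+ND$. So $e_0$ and $e_0+w-\nu$ are both $e_*+O(\rho_2)$, and the second is smaller by at least $c_1\rho_2/4$. By Proposition~\ref{avg}, each of them is within $o(1)$ of an eigenvalue of $K$. Hence $\lambda=e_*+\lambda_+$ at $y=\rho_2$.

We have obtained a continuous simple eigenvalue of $K(\tau)$ on $[0,1]$, isolated by $cN^{-C_2N}$ thanks to \eqref{gap}. At $\tau=1$ we have $v=0$ and $-\xi(0)>0$. The eigenfunction associated with $\lambda_+$ is therefore $\ket2=e^{-i\theta}\ket\emptyset$. Since $\nu\asymp N$, Lemma~\ref{floquet} applies to $Q=(h+b)/\nu$ with $C_0$ independent of $N$, and gives
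\[
\dist(\psi(T),\ket\emptyset)\le C\eps_2N^{3C_2N+3}.
\]
This is at most $\sqrt{\eps_2}$ if $\eps_2\le N^{-CN}$ with $C$ large.

For the ring of $N-1$ spins and the same $\eps_1$, \eqref{width} holds with $N-1$ in place of $N$. Then $\nu-w\ge D_1/2$ on all of $[0,1]$. Lemmas~\ref{isolated} and~\ref{floquet} give $\dist(\psi(T),\ket\Lambda)\le C\eps_2N^3\le\sqrt{\eps_2}$.
\end{proof}

\section{Control at fixed amplitude}

\subsection{The selection rule and its robustness}

We combine the noncrossing rule of von Neumann and Wigner \cite{vNW} with the idea, familiar in control theory \cite{Sontag}, that generic inputs are nonsingular.

\begin{proof}[Proof of Theorem~\ref{rule}]
For a nonresonant $\omega$, write $E_j/\omega=m_j+r_j$, with $m_j\in\Z$ and distinct $r_j\in[0,1)$. Then
\[
\varrho_j(\omega)=nm_j-\sum_km_k-\#\{k:r_k>r_j\}.
\]
So $j\mapsto\varrho_j(\omega)\bmod n$ is a bijection onto $\Z/n\Z$, and \eqref{selection} defines a permutation.

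Let $U(\theta)$ solve $i\omega(\tau)\partial_\theta U=(H_0+\delta a(\tau)f(\theta)H_1)U$ with $U(0)=\mathrm{Id}$, and set $\mathcal M(\tau,\delta,f)=U(2\pi)\in SU(n)$. Call $f$ \emph{good} if $\mathcal M$ has simple spectrum for all $(\tau,\delta)\in[0,1]\times[\delta_-,\delta_+]$. By compactness, good carriers form an open set.

\smallskip\noindent\emph{Good carriers are dense.}
Nowhere differentiable carriers are dense. Let $f_0$ be one of them, and fix $\tau\in(0,1)$ and $\delta>0$. We claim that $f\mapsto\mathcal M$ is a submersion at $f_0$. Its differential is
\[
f_1\mapsto-\frac{\delta a}\omega\mathcal M\int_0^{2\pi}f_1\,U^*iH_1U\,d\theta,
\]
where $f_1$ ranges over the continuous functions orthogonal to $\mathcal T=\operatorname{span}(\cos,\sin)$. If it is not onto, there is $\Xi\in su(n)\setminus\{0\}$ such that the $C^1$ functions $c_A=\operatorname{tr}(\Xi U^*AU)$, $A\in su(n)$, satisfy $c_{iH_1}\in\mathcal T$. Now
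\[
\omega c_A'=c_{[iH_0,A]}+\delta af_0\,c_{[iH_1,A]}.
\]
If $c_A\in\mathcal T$, then $f_0\,c_{[iH_1,A]}$ is $C^1$. Since $f_0$ is nowhere differentiable, $c_{[iH_1,A]}=0$, and so $c_{[iH_0,A]}=\omega c_A'$.

It follows that $\mathcal V=\{A:c_A\in\mathcal T\}$ and $\mathcal V_0=\{A:c_A=0\}$ are ideals of $su(n)$, with $[iH_1,\mathcal V]\subset\mathcal V_0$. As $su(n)$ is simple and $0\ne iH_1\in\mathcal V$, we get $\mathcal V=su(n)$ and then $\mathcal V_0=su(n)$. Thus $\Xi=0$, which proves the claim.

By nonresonance, there is $\tau_0>0$ such that $\mathcal M$ has simple spectrum for $\tau\notin[\tau_0,1-\tau_0]$, $\delta\le\delta_+$, and $|f-f_0|\le1$. By compactness, there is a finite-dimensional space of perturbations $f_1$ such that $f_1\mapsto\mathcal M(\tau,\delta,f_0+f_1)$ is a submersion for $f_1$ small and $(\tau,\delta)$ near $[\tau_0,1-\tau_0]\times[\delta_-,\delta_+]$.

The elements of $SU(n)$ with eigenvalue multiplicities $n_1,n_2,\dots$ form a submanifold of codimension $\sum_i(n_i^2-1)$. This codimension is at least $3$ if the spectrum is not simple. By the parametric transversality theorem, for almost every small $f_1$ the two-parameter family $(\tau,\delta)\mapsto\mathcal M$ avoids all these submanifolds. Then $f_0+f_1$ is good.

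\smallskip\noindent\emph{The permutation.}
Let $f$ be good. Write the eigenvalues of $\mathcal M$ as $e^{-2\pi i\mu_j(\tau)}$, with $\mu_j$ continuous and $\mu_j(0)=E_j/\omega(0)$. The numbers $\mu_j+m$, $m\in\Z$, are the eigenvalues of $-i\partial_\theta+(H_0+\delta afH_1)/\omega$. They are simple and separated, uniformly in $(\tau,\delta)$.

At $\tau=1$ we have $\mu_j(1)=E_{j'}/\omega(1)+m_j$, for a permutation $j\mapsto j'$ and integers $m_j$. Lemma~\ref{floquet} gives $\dist(\psi(1/\eps),e_{j'})\le C\eps$. Since $\det\mathcal M=1$ and $\operatorname{tr}H_0=0$, we have $\sum_j\mu_j\equiv0$, hence $\sum_jm_j=0$. For $k\ne j$, the difference $\mu_j-\mu_k$ is never an integer, so $\sum_k\lfloor\mu_j-\mu_k\rfloor$ does not depend on $\tau$. Its values at $\tau=0$ and $\tau=1$ are $\varrho_j(\omega(0))$ and $\varrho_{j'}(\omega(1))+nm_j$. Therefore $j'=\pi(j)$.
\end{proof}

\subsection{Long disordered rings}

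In this section $\eps_1$ is fixed, and the constants may depend on it.

\begin{proof}[Proof of Theorem~\ref{hot}]
Take $H_0=E\sum_xZ_x+\eps_1\Phi$ and $H_1=\sum_xX_x$. The energy of $\ket S$ above that of $\ket\emptyset$ is
\[
\Delta_S=2E|S|+2\eps_1\sum_{x\in S}\zeta_x-4\eps_1Jk(S)\in[E|S|,3E|S|].
\]
The differences $\Delta_S-\Delta_{S'}$, $S\ne S'$, have continuous laws. So $\omega(0)$ and $\omega(1)$ are almost surely nonresonant.

Let $\Pi_{x,z}$ be the spectral projector of $Z_{x-1}+Z_{x+1}$ for the eigenvalue $z\in\{0,\pm2\}$. The operator $\sigma_x^+\Pi_{x,z}$ is an eigenvector of $[H_0,\cdot]$ with eigenvalue $2(E+\eps_1\zeta_x+\eps_1Jz)>0$. These numbers are almost surely distinct. Applying real polynomials in $[iH_0,\cdot]$ to $iH_1$, we obtain every $iX_x\Pi_{x,z}$ and $iY_x\Pi_{x,z}$. The Lie algebra generated by $iH_0$ and $iH_1$ thus contains $iX_x$, $iY_x$, and $iX_x(Z_{x-1}+Z_{x+1})$. It then contains $iX_xY_{x+1}$, and hence $i$ times every nontrivial product of Pauli matrices on two neighbouring sites. These elements generate $su(2^N)$.

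Theorem~\ref{rule} now provides $S_N$, characterized by
\[
\varrho_{S_N}(\omega(1))\equiv\varrho(s):=\sum_S\lfloor-s\Delta_S\rfloor\pmod{2^N},\qquad s=1/\omega(0).
\]
The variable $s$ is independent of $\zeta$ and has a bounded density on a compact interval $I\subset(0,\infty)$. The frequency $\omega(1)$ is deterministic.

Fix $\zeta$. The event $S_N\in\mathcal B_N$ means that $\varrho(s)$ belongs to a given set of $|\mathcal B_N|$ residue classes. The function $\varrho$ is nonincreasing, and it varies by at most $CN2^N$ on $I$. So $s$ belongs to one of at most $CN|\mathcal B_N|$ maximal intervals on which $\varrho$ is constant. Set $l=(2-\eta/2)^{-N}$. Either $s$ is within $l$ of the right end of its interval, or $\varrho(s+l)=\varrho(s)$. In the second case, the fractional part of $-s\Delta_S$ is at least $El$ for every $S\ne\emptyset$.

Let $\mathcal X_s$ be the number of sets $S$ with $|S|=\lfloor N/2\rfloor$ for which this fractional part is less than $El$. We have shown that
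\[
\mathbb P(S_N\in\mathcal B_N)\le CN|\mathcal B_N|\,l+\sup_{s\in I}\mathbb P(\mathcal X_s=0).
\]
The first term tends to zero. We bound the second one by a second moment estimate.

Modulo $1$, the law of $2s\eps_1\zeta_x$ has a bounded density. Its Fourier coefficients of order $m\ne0$ are at most $\min(q,C/|m|)$ in modulus, with $q<1$, uniformly in $s\in I$. So a sum of $j\ge1$ independent copies has density $1+O(q^j)$ modulo $1$. In particular,
\[
\mathbb E\mathcal X_s=(1+o(1))\binom N{\lfloor N/2\rfloor}El\longrightarrow\infty.
\]
Let $S\ne S'$ have cardinality $\lfloor N/2\rfloor$, and set $j=|S\setminus S'|=|S'\setminus S|$. Conditionally on $(\zeta_x)_{x\in S\cap S'}$, the variables $\Delta_S$ and $\Delta_{S'}$ are independent. Both sets are therefore counted with probability at most $(El)^2(1+Cq^j)$. The mean of $q^j$ over such pairs tends to zero. Hence
\[
\mathbb E\mathcal X_s^2\le\mathbb E\mathcal X_s+(1+o(1))(\mathbb E\mathcal X_s)^2.
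\]
By Chebyshev's inequality, $\mathbb P(\mathcal X_s=0)\to0$ uniformly in $s\in I$.
\end{proof}

\end{document}
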